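# Normality and Relaxation in Smooth Optimal Control: Perturbing the Boundary Data Need Not Restore Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any $C^\infty$ optimal control problem with a compact control set, a compact endpoint set, and a closed state constraint. It is shown that this problem is reproduced exactly, in both its ordinary and relaxed forms, by a $C^\infty$ fixed-endpoint problem of higher dimension without state constraints. This holds for all pairs of initial and terminal states in an open set, apart from countably many hyperplanes. Thus, abnormality of every multiplier and a gap between the ordinary and relaxed minima can occur for almost all data in an open set. If the initial state is not perturbed, two terminal equality constraints suffice. Conversely, without state constraints, relaxation is exact at all but countably many levels of a single equality constraint. For any number of equality constraints, it is exact outside a meager set of levels if the dynamics and constraints are analytic in the state.

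**Key Words.** Optimal control, normality condition, relaxed controls, relaxation gap, generic properties, Sard's theorem.

## 1. Introduction

Gilbert and Bernstein (Ref. 1) obtained second-order necessary conditions in optimal control without assuming normality. One normality hypothesis survives in their theory. To apply their relaxed accessory problem to an ordinary minimizer (Theorem 6.3 of Ref. 1), they require either convex velocity sets or normality of all multipliers. The second hypothesis makes the ordinary minimizer a local relaxed minimizer. This connection goes back to Warga (Refs. 2 and 3) and has been developed extensively; see, for example, Refs. 4 and 5. Examples of relaxation gaps are built on specially chosen constraints (Refs. 3, 4, and 6).

It is natural to expect the difficulty to disappear when the constraints are perturbed. In smooth mathematical programming, Sard's theorem gives normality at almost every level of the constraints (Ref. 7). For inequality constraints, monotonicity of the value gives a similar conclusion in infinite dimensions (Ref. 8). For equality constraints in optimal control, there are results under Lie bracket conditions (Ref. 9) and for generic dynamics (Ref. 10). The question considered here concerns a given smooth system: do normality and exactness of relaxation hold for almost all boundary data?

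The answer is negative, for a reason which applies to other degeneracies as well. Theorem 3.1 embeds an arbitrary smooth problem with a compact endpoint set in a smooth fixed-endpoint problem. The embedding is exact for all boundary data in an open set, outside countably many hyperplanes. Hence, whatever the admissible processes of one problem do, however degenerate its constraints, those of another problem do on a subinterval for almost all data in that set. In particular, the normality hypothesis of Ref. 1 cannot be secured by a random perturbation of the endpoints.

Two earlier ideas are relevant. Kupka (Ref. 11) used binary expansions to produce an interval of critical values in infinite dimensions, and Kaufman (Ref. 12) and Bates (Ref. 13) constructed maps of rank at most one whose images have interior in the plane. Sussmann (Ref. 14) showed that any measurable control is time-optimal for some smooth system and a particular pair of endpoints. We use binary expansions in the manner of the first three authors.

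The additional difficulty is that the construction must be carried out by a smooth differential equation, with bounded controls and finitely many states, none of whose initial values is known. We construct a system, called a gate, which can write infinitely many digits, but whose output is confined to countably many lines if a certain state is initially positive. It thereby enforces a closed inequality exactly. Two gates, one running backward in time, enforce opposite inequalities. Together, they create an exact equality from inexact boundary data.

Section 2 states the problems, and Section 3 contains the main results. The gate is constructed in Section 4 and applied in Section 5. Section 6 shows that such embeddings are impossible with only one equality constraint, or with dynamics analytic in the state. Our systems do not satisfy the Lie rank condition, so they do not settle the sub-Riemannian Sard problem (Ref. 15).

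## 2. Statement of the Optimal Control Problems

Let $T=[t_1,t_2]$, and let $U\subset\mathbb R^m$ be a compact set with at least two points. An *ordinary control* is a measurable map $u:T\to U$. A *relaxed control* is a weakly measurable map $\sigma$ from $T$ to the probability measures on $U$ (Ref. 3). Ordinary controls are identified with Dirac measures. Let $S\subset\mathbb R^n\times\mathbb R^n$ and $G\subset T\times\mathbb R^n$ be closed.

**Optimal Control Problem (OCP).** Minimize $\phi_0(x(t_1),x(t_2))$ subject to
$$\dot x(t)=f(t,x(t),u(t)),\quad\text{a.a. }t\in T,\tag{1}$$
$$(x(t_1),x(t_2))\in S,\qquad (t,x(t))\in G,\quad t\in T.\tag{2}$$

In the relaxed form of a problem, the right side of the differential equation is integrated with respect to $\sigma(t)$. A *process* is a control together with a corresponding trajectory. It is *admissible* if it satisfies the constraints. No constraint qualification is imposed on $S$ or $G$.

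**Assumption 2.1.** The functions $f:T\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $\phi_0:\mathbb R^{2n}\to\mathbb R$ are $C^\infty$.

**Fixed-Endpoint Problem (FEP).** Given $X_1,X_2\in\mathbb R^N$, minimize $\int_0^5L(t,X(t))\,dt$ subject to
$$\dot X(t)=F(t,X(t),u(t)),\qquad u(t)\in U,\qquad X(0)=X_1,\quad X(5)=X_2.\tag{3}$$

Let $\mathcal H=l_0L+p^TF$. A *multiplier* for a relaxed process $(X,\sigma)$ of FEP is a nonzero pair $(l_0,p(\cdot))$, with $l_0\ge0$ and $p$ absolutely continuous, such that, for almost all $t$,
$$\dot p^T=-\int_U\mathcal H_X\,d\sigma(t),\qquad \int_U\mathcal H\,d\sigma(t)=\min_{u\in U}\mathcal H.\tag{4}$$
It is *normal* if $l_0>0$.

We must also say what it means for one problem to contain another. Fix a $C^\infty$ function $\theta:\mathbb R\to T$ with $\theta=t_1$ on $(-\infty,2]$, $\theta=t_2$ on $[3,\infty)$, and $\theta'>0$ on $(2,3)$. Write $\theta^{-1}$ for the inverse of its restriction to $[2,3]$. Consider a problem whose time interval contains $[2,3]$ and whose state $X$ has a component $x\in\mathbb R^n$. The *restriction* of a process $(X,\sigma)$ is $(x\circ\theta^{-1},\sigma\circ\theta^{-1})$.

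**Definition 2.1.** Such a problem *reproduces* OCP if restriction maps its admissible ordinary processes onto those of OCP, maps its admissible relaxed processes onto those of OCP, and preserves their costs.

The two problems then have the same ordinary infimum and the same relaxed infimum. In each form, the minimizers of OCP are exactly the restrictions of the minimizers of the larger problem.

## 3. Embedding Theorems

Let $N=2n+6$, and write
$$X=(x,y,w,\xi,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R\times\mathbb R^4 .$$
For boundary data $(X_1,X_2)$, let $\Delta z\in\mathbb R^4$ be the $z$-component of $X_2-X_1$. Given $R>0$, let $\mathcal B_R\subset\mathbb R^{2N}$ be the open set on which $\Delta z\in(0,1)^4$ and all the coordinates of $x,y,w,\xi$, at both ends, lie in $(-R,R)$. Let $\mathcal E$ be the set on which some coordinate of $\Delta z$ is a dyadic rational. It is a countable union of hyperplanes, so it is meager and has measure zero.

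The proofs of the following results appear in Section 5.

**Theorem 3.1.** Suppose that Assumption 2.1 holds and $S$ is compact. For every $R>0$, there exist $C^\infty$ functions $F$ and $L$ such that the following statements hold for all $(X_1,X_2)\in\mathcal B_R\setminus\mathcal E$.

(i) FEP reproduces OCP.

(ii) Every admissible relaxed process of FEP has a multiplier with $l_0=0$, for which $\mathcal H$ is independent of $u$ and $\mathcal H_X$, $\mathcal H_{XX}$ vanish along the trajectory.

If $f$ is affine in $u$, so is $F$.

By (ii), the first and second variations in Theorem 6.1 of Ref. 1 vanish identically for this multiplier. Those necessary conditions then hold for every admissible process, optimal or not.

When the initial state is held fixed, the construction is smaller, and the exceptional set is one-dimensional. For $k\geq 2$, let $\mathcal D_k$ be the set of points of $\mathbb R^k$ having at most one coordinate which is not a dyadic rational. It is a countable union of lines.

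**Theorem 3.2.** Suppose that Assumption 2.1 holds and $S=\{x_1\}\times S_2$, where $S_2$ is closed. Let $k\ge2$. There is a $C^\infty$ problem on $[2,4]$, with control set $U$, state $(x,w,\xi,z)\in\mathbb R^{n+2+k}$, a fixed initial state, and no further constraint except $z(4)=c$, which reproduces OCP for every $c\in[0,1]^k\setminus\mathcal D_k$.

The question raised in Section 1 is answered by the first corollary.

**Corollary 3.1.** For every $R>0$, there is a $C^\infty$ problem FEP, with $N=12$ and $U=\{-1,0,1\}$, such that, for all $(X_1,X_2)\in\mathcal B_R\setminus\mathcal E$:

(i) the ordinary minimum is $0$, the relaxed minimum is $-1$, and both are attained;

(ii) no admissible process, ordinary or relaxed, has a normal multiplier;

(iii) every ordinary minimizer is a limit of admissible relaxed processes of smaller cost. The convergence is uniform in $t$, both for $X(t)$ and for $\sigma(t)$ in total variation.

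The next corollary concerns the sets reachable from the origin at a fixed time.

**Corollary 3.2.** There are systems $\dot X=F_0(t,X)+uF_1(t)$ in $\mathbb R^4$, with $C^\infty$ coefficients, having either of the following properties.

(i) The set reachable with $u\in[-1,1]$ has interior points, but the set reachable with $u\in\{-1,1\}$ lies in countably many hyperplanes.

(ii) The set reachable with $u\in[-1,1]$ is compact and nowhere dense, and has positive measure.

Optimal controls and value functions also need not improve at almost all data.

**Corollary 3.3.** (i) Let $\bar u:[2,3]\to[-1,1]$ be measurable, and let $R>0$. There is a $C^\infty$ control-affine problem FEP, with $N=8$ and $U=[-1,1]$, such that, for all data in $\mathcal B_R\setminus\mathcal E$, ordinary optimal controls exist and all of them equal $\bar u$ almost everywhere on $[2,3]$.

(ii) Let $h:[-1,1]^d\to[-1,1]$ be lower semicontinuous. There is a $C^\infty$ problem with a fixed initial state and $d+2$ terminal equality constraints whose value at the level $(\pi,c)$ is $h(\pi)$, for all $\pi\in[-1,1]^d$ and $c\in[0,1]^2\setminus\mathcal D_2$.

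**Remark 3.1.** The exceptional set in Corollary 3.1 must be dense in $\mathcal B_R$. Indeed, ordinary trajectories approximate a relaxed minimizer uniformly, so their endpoints give nearby data with negative ordinary infimum.

**Remark 3.2.** The functions $F$ and $L$ in Theorem 3.1 are $C^\infty$ for all real $t$ and vanish for $t\notin(0,5)$. Adjoining a state $\tau$ with $\dot\tau=1$ therefore gives an autonomous free-time version of the theorem. The boundary values of $\tau$ may also be perturbed, within $(-1,0)$ and $(5,6)$.

## 4. A Gate for a Closed Inequality Constraint

Fix $k\ge2$ and numbers $0<\lambda_i\le2^{1-i}$, $i\ge1$. Let $\Sigma$ be the set of all sums $\sum\epsilon_i\lambda_i$ with $\epsilon_i\in\{0,1\}$. Let $\Sigma_0$ be the countable subset of finite sums, and define
$$\mathcal D=\{c\in\mathbb R^k:\text{ at most one coordinate of }c\text{ lies outside }\Sigma_0\}.$$
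For $\lambda_i=2^{-i}$, we have $\Sigma=[0,1]$ and $\mathcal D\subset\mathcal D_k$.

The gate is a system on $0\le s\le1$ of the form
$$w'=A(s)v(s),\qquad \zeta'=B(s,w),\qquad z'=C(s,w,\zeta),\tag{5}$$
where $w,\zeta\in\mathbb R$, $z\in\mathbb R^k$, and $v$ is measurable with values in $[-1,1]$. Its *output* is $z(1)-z(0)$.

**Theorem 4.1.** There exist $C^\infty$ functions $A,B,C$, defined for all real arguments and vanishing for $s\notin(0,1)$, with the following properties.

(i) Suppose that a solution of (5) has $\zeta(0)\ge0$ and output outside $\mathcal D$. Then, $\zeta\equiv0$ and the output belongs to $\Sigma^k$. Moreover, for each $s$, the function $C(s,\cdot,\cdot)$ is constant near $(w(s),0)$.

(ii) For every $c\in\Sigma^k$, there is a control with values in $\{-1,1\}$ for which the solution with $w(0)=\zeta(0)=0$ has $w(1)=0$, $\zeta\equiv0$, and output $c$.

In particular, an output outside $\mathcal D$ implies $\zeta(0)\le0$.

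**Proof.** We use three sequences of scales, each eventually smaller than every fixed power of the preceding one. For $j\ge1$, let
$$a_j=\exp(-j^{1/3}),\qquad \eta_j=\exp(-j^{2/3}),\qquad b_j=\lambda_ie_\nu ,\tag{6}$$
where $j=(i-1)k+\nu$, $1\le\nu\le k$, and $e_\nu$ is the $\nu$th unit vector of $\mathbb R^k$.

Divide $[1-1/j,\,1-1/(j+1)]$ into three equal intervals. Let $\alpha_j,\beta_j,\gamma_j$ be nonnegative functions of integral one, supported in the interiors of the first, second, and third intervals, respectively. Take them to be rescaled translates of one $C^\infty$ function.

Choose $C^\infty$ functions $\Theta,\Phi:\mathbb R\to[0,1]$ such that $\Theta=0$ on $(-\infty,0]$, $\Theta=1$ on $[1,\infty)$, $\Phi=1$ on $[0,1]$, and $\Phi=0$ outside $(-1,2)$. Put
$$\chi_j(\zeta)=\Theta\big((\eta_j-\zeta)/(\eta_j-\eta_{j+1})\big).$$
Thus, $\chi_j=1$ for $\zeta\le\eta_{j+1}$, and $\chi_j=0$ for $\zeta\ge\eta_j$. Define
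$$A(s)=\sum_j5a_j\alpha_j(s),\qquad B(s,w)=\sum_j\eta_j\gamma_j(s)\Phi(w/a_j),\tag{7}$$
$$C(s,w,\zeta)=\sum_j\beta_j(s)\,\Theta(w/a_j)\,\chi_j(\zeta)\,b_j.\tag{8}$$

We first verify smoothness. Up to constants depending on $r$, the derivatives of order at most $r$ of the $j$th terms of $A,B,C$ are bounded by
$$j^{2r+2}a_j,\qquad j^{2r+2}\eta_ja_j^{-r},\qquad j^{2r+2}\,2^{-j/k}\,[a_j(\eta_j-\eta_{j+1})]^{-r}.$$
Since
$$\eta_j-\eta_{j+1}\ge\tfrac23(j+1)^{-1/3}\eta_{j+1},$$
all three sequences are summable. Hence, $A,B,C$ are $C^\infty$ and have bounded derivatives of every order.

Next, consider the $j$th stage of a solution. On its first interval, $w$ moves to a value $w_j$, while $\zeta$ retains a value $\zeta_j$. On the second interval, only $z$ changes. Its increment is $d_jb_j$, where
$$d_j=\Theta(w_j/a_j)\chi_j(\zeta_j)\in[0,1].\tag{9}$$
On the third interval, only $\zeta$ changes, and
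$$\zeta_{j+1}=\zeta_j+\eta_j\Phi(w_j/a_j).\tag{10}$$
The function $\zeta$ is nondecreasing, $\zeta_1=\zeta(0)$, and the output is $\sum d_jb_j$.

(i) Assume that $\zeta(0)\ge0$. We claim that
$$0<d_j<1\quad\text{implies}\quad\zeta_{j+1}>\eta_{j+1}\ \text{ and }\ d_i=0\text{ for all }i>j.\tag{11}$$
One of the two factors in (9) lies in $(0,1)$. If it is the second, then $\zeta_{j+1}\ge\zeta_j>\eta_{j+1}$. If it is the first, then $\Phi(w_j/a_j)=1$, and (10) gives $\zeta_{j+1}\ge\eta_j>\eta_{j+1}$. In either case, $\zeta_i>\eta_i$ for $i>j$, which proves (11).

Suppose that $\zeta\not\equiv0$. Then, the numbers $\zeta_j$ are eventually bounded below by a positive constant, so $d_j=0$ for all large $j$. By (11), at most one $d_j$ lies outside $\{0,1\}$. The output therefore belongs to $\mathcal D$, contrary to hypothesis.

Thus, $\zeta\equiv0$. By (10), $w_j/a_j\notin[0,1]$ for every $j$. Consequently, $d_j\in\{0,1\}$, and the output belongs to $\Sigma^k$. Also, both factors in (9) are constant near $(w_j,0)$. This proves the assertion about $C$.

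(ii) Write $c=\sum d_jb_j$ with $d_j\in\{0,1\}$. Set $w_0=0$, and let
$$w_j=-a_j\ \text{ if }d_j=0,\qquad w_j=2a_j\ \text{ if }d_j=1.$$
Since $a_{j-1}\le\frac32a_j$ for $j\ge2$, we have $|w_j-w_{j-1}|\le5a_j$ for all $j\geq 1$. Every increment in $[-5a_j,5a_j]$ is produced on the first interval of stage $j$ by a control with values $\pm1$ and at most one switch. Use these controls, and put $v=1$ elsewhere. Then, (10) gives $\zeta\equiv0$, and (9) gives the prescribed digits. Finally, $w(1)=\lim w_j=0$. $\square$

## 5. Proofs for Section 3

Unless stated otherwise, the gate is used with $\lambda_i=2^{-i}$.

**Proof of Theorem 3.1.** Every closed subset of a Euclidean space is the zero set of a nonnegative $C^\infty$ function. Choose such functions $g_0,g_1,g_2$ with
$$g_0(t,x)=0\iff(t,x)\in G,$$
$$g_1(x,y)=|x-y|^2,\qquad g_2(x,y)=0\iff(y,x)\in S.$$
Let $v:\mathbb R^m\to\mathbb R$ be an affine function whose minimum and maximum on $U$ are $-1$ and $1$.

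Suppose that $S\subset[-R_0,R_0]^{2n}$, and put $M=R+R_0+1$. Let $\rho_1,\dots,\rho_{2n+2}$ be nonnegative $C^\infty$ functions of integral one with disjoint supports in $(0,1)$. Define
$$(P_x,P_y,P_w,P_\xi)(t)=M\sum_{i=1}^{2n+2}[\rho_i(t)+\rho_i(t-4)]e_i\in\mathbb R^{2n+2}.$$

Take the gate with $k=2$, and write $z=(z^-,z^+)\in\mathbb R^2\times\mathbb R^2$. Define $F$ by
$$
\begin{aligned}
\dot x&=\theta'(t)f(\theta(t),x,u)+P_x(t)v(u),\\
\dot y&=P_y(t)v(u),\\
\dot w&=[A(t-3)-A(2-t)+P_w(t)]\,v(u),\\
\dot\xi&=B(2-t,w)+\theta'(t)g_0(\theta(t),x)+B(t-3,w)+P_\xi(t)v(u),\\
\dot z^-&=C(2-t,\;w,\;g_1(x,y)-\xi),\\
\dot z^+&=C(t-3,\;w,\;g_2(x,y)+\xi).
\end{aligned}\tag{12}
$$
Let $L(t,X)=\kappa(t)\phi_0(y,x)$, where $\kappa$ is $C^\infty$, is supported in $(3,4)$, and has integral one. These functions are $C^\infty$, and $F$ is affine in $u$ whenever $f$ is.

On $[0,1]$ and $[4,5]$, only the terms containing $P$ act. The state $y$ is constant on $[1,4]$, and $x$ is constant on each of $[1,2]$ and $[3,4]$.

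Let $(X_1,X_2)\in\mathcal B_R\setminus\mathcal E$, and consider an admissible relaxed process. Write $y$ for its value on $[1,4]$. The average of $v$ with respect to $\sigma(t)$ lies in $[-1,1]$. Hence,
$$w(3+s),\qquad \zeta^+(s)=g_2(x(3),y)+\xi(3+s),\qquad z^+(3+s)\tag{13}$$
solve (5). Differentiation shows that the same is true of
$$w(2-s),\qquad \zeta^-(s)=g_1(x(2),y)-\xi(2-s),\qquad -z^-(2-s).\tag{14}$$
Their outputs are the two halves of $\Delta z$, and neither lies in $\mathcal D$. By Theorem 4.1,
$$\zeta^+(0)\le0,\qquad\zeta^-(0)\le0.\tag{15}$$
On the other hand, (12) gives
$$\zeta^+(0)+\zeta^-(0)=g_1(x(2),y)+g_2(x(3),y)+\int_2^3\theta'(t)g_0(\theta(t),x(t))\,dt.\tag{16}$$
The three terms on the right are nonnegative. Thus, they all vanish, and $\zeta^+(0)=\zeta^-(0)=0$.

It follows that $y=x(2)$ and $(x(2),x(3))\in S$. By continuity, $(\theta(t),x(t))\in G$ on $[2,3]$. The change of time $\theta$ is a diffeomorphism between the open intervals, and it converts the first equation of (12) into (1). Hence, the restriction is admissible for OCP. Both processes have cost $\phi_0(x(2),x(3))$, and ordinary processes restrict to ordinary processes.

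Conversely, take an admissible process of OCP with endpoints $(x_1,x_2)$, and transfer it to $[2,3]$ by $\theta$. On this interval, put $y=x_1$ and $w=\xi=0$. Apply Theorem 4.1(ii) to (13) and (14), with the two halves of $\Delta z$ as outputs. This extends the process to $[1,4]$ by ordinary controls, with
$$(x,y,w,\xi)(1)=(x_1,x_1,0,0),\qquad (x,y,w,\xi)(4)=(x_2,x_1,0,0).$$
Since $F$ does not depend on $z$, the initial value of $z$ may be taken from $X_1$. Its final value is then the one required by $X_2$.

On each of $[0,1]$ and $[4,5]$, ordinary controls with $v(u)=\pm1$ produce any increment of $(x,y,w,\xi)$ in $[-M,M]^{2n+2}$. Thus, the process can be joined to $X_1$ and $X_2$. This proves (i).

For (ii), take $l_0=0$, and let $p$ be the constant unit vector corresponding to the first coordinate of $z^+$. Then, $\mathcal H$ is the first component of $C(t-3,w,g_2+\xi)$, which is independent of $u$. Since $\zeta^+(0)=0$, Theorem 4.1(i) shows that, for each $t$, it is constant near $X(t)$. Thus, (4) holds, and $\mathcal H_X=0$, $\mathcal H_{XX}=0$ along the trajectory. $\square$

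**Proof of Theorem 3.2.** Use (12) on $[2,4]$ with the $k$-dimensional gate. Delete $y$ and $z^-$, write $z=z^+$, and let $g_2(x)\ge0$ have zero set $S_2$. Start from $(x,w,\xi,z)=(x_1,0,0,0)$, and use the cost $\phi_0(x_1,x(4))$. Now,
$$\zeta^+(0)=g_2(x(3))+\int_2^3\theta'(t)g_0(\theta(t),x(t))\,dt\ge0 .$$
If $z(4)\notin\mathcal D_k$, Theorem 4.1(i) forces this quantity to vanish. The restriction is then admissible. Conversely, Theorem 4.1(ii) extends every admissible process of OCP, by an ordinary control, to one with $z(4)=c$. $\square$

**Proof of Corollary 3.1.** Apply Theorem 3.1, with $v(u)=u$ and $g_0=0$, to the following example of a familiar type. On $T=[0,1]$, let
$$\dot x_1=u,\qquad\dot x_2=x_1^2,\qquad\dot x_3=-u^2,\qquad u\in\{-1,0,1\}.$$
Minimize $x_3(1)$ subject to
$$x(0)=0,\qquad x_2(1)=0,\qquad |x_1(1)|\le1,\qquad|x_3(1)|\le1.$$
Admissibility forces $x_1\equiv0$. The only admissible ordinary control is therefore $u=0$, with cost $0$. The relaxed controls
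$$\sigma_\epsilon=(1-\epsilon)\delta_0+\tfrac{\epsilon}{2}(\delta_{-1}+\delta_1),\qquad0\le\epsilon\le1,$$
are admissible and have cost $-\epsilon$. No cost is less than $-1$. This proves (i).

Consider a multiplier of an admissible process of FEP, and let $p_3$ be its component corresponding to $x_3$. The function $F$ depends on $x_3$ only through $g_1$ on $[1,2]$ and $g_2$ on $[3,4]$. These nonnegative functions vanish along the process on those intervals, so their gradients do also. By (4), $p_3$ is constant on $[0,3]$ and on $[4,5]$, and
$$p_3(5)=p_3(0)-l_0.$$
If $p_3(0)\ne0$, the minimum condition forces $u=-\operatorname{sgn}p_3(0)$ almost everywhere on the set where $\rho_3>0$. Then, $|x_3(1)-x_3(0)|=M$. This is impossible, because that increment is at most $R+R_0$. The same argument on $[4,5]$ gives $p_3(5)=0$. Hence, $l_0=0$, which proves (ii).

For (iii), replace the control of an ordinary minimizer by $\sigma_\epsilon$ on $[2,3]$. This lowers $x_3(3)$ and the cost by $\epsilon$, and it changes no other state. The increment of $x_3$ on $[4,5]$ was at most $M-1$. It can therefore be raised by $\epsilon$ by mixing the control with $\delta_1$, with weight at most $\epsilon$, on the support of $\rho_3(t-4)$. The resulting process is admissible. Let $\epsilon\to0$. $\square$

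**Proof of Corollary 3.2.** Let $X=(w,\zeta,z)\in\mathbb R^4$. On $[0,1]$, use
$$\dot w=\rho_1(t)u,\qquad\dot\zeta=\rho_1(t)w^2,\qquad\dot z=0.$$
On $[1,2]$, use the gate with $k=2$ and $v=u$. On $[2,3]$, use
$$\dot w=\rho_1(t-2)u,\qquad\dot\zeta=\rho_2(t-2)u,\qquad\dot z=0.$$
We always have $\zeta(1)\ge0$, and the choice $u=0$ on $[0,1]$ gives $w(1)=\zeta(1)=0$. By Theorem 4.1, the set $\mathcal R$ reachable at time $3$ with $u\in[-1,1]$ satisfies
$$[-1,1]^2\times\Sigma^2\subset\mathcal R\subset\mathbb R^2\times(\Sigma^2\cup\mathcal D).\tag{17}$$
If $u\in\{-1,1\}$, then $\zeta(1)>0$, so $z(3)\in\mathcal D$. With $\lambda_i=2^{-i}$, this proves (i).

For (ii), take $\lambda_i=2^{-i}+4^{-i}$. Then,
$$\tau_i:=\sum_{j>i}\lambda_j=2^{-i}+\tfrac13\,4^{-i}<\lambda_i .$$
Thus, $\Sigma$ is a decreasing intersection of sets, the $i$th of which consists of $2^i$ disjoint closed intervals of length $\tau_i$. It is nowhere dense and has measure $\lim 2^i\tau_i=1$. By (17), $\mathcal R$ is meager and has positive measure. It is compact, since the trajectories are uniformly bounded and the velocity sets are compact and convex. Hence, it is nowhere dense. $\square$

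**Proof of Corollary 3.3.** For (i), apply Theorem 3.1 with $T=[0,1]$, $f=u$, $\phi_0=0$, and $S=[-1,1]^2$. Let $G$ be the graph of $t\mapsto\int_0^t\bar u(\theta^{-1}(s))\,ds$.

For (ii), take $U=\{-1,1\}$ and $x=(\pi,s)\in\mathbb R^{d+1}$. On $[0,1]$, let $\dot x_i=\rho_i(t)u$ and $x(0)=0$. The reachable set is $[-1,1]^{d+1}$. Let $S_2$ be its intersection with the epigraph of $h$, and let the cost be the terminal value of $s$. Apply Theorem 3.2 with $k=2$, and prescribe $\pi(4)=\pi(3)$ in addition to $z(4)$. $\square$

## 6. Problems in Which Relaxation Is Generically Exact

In this section, there is no state constraint, and the initial state ranges over a convex set $S_1\subset\mathbb R^n$. This set may be a point or the whole space. The equality constraint is
$$\Psi(x):=\psi(x(t_1),x(t_2))=c\in\mathbb R^k.$$
Let $\mathcal T$ and $\mathcal T^R$ be the sets of ordinary and relaxed trajectories on $T$ starting in $S_1$, with the uniform topology.

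A level $c$ is *exact* if every $x\in\mathcal T^R$ with $\Psi(x)=c$ is a limit of trajectories $x^\nu\in\mathcal T$ with $\Psi(x^\nu)=c$. At an exact level, the ordinary and relaxed infima of every continuous cost agree.

Assumption 2.1 is replaced by one or both of the following assumptions.

**Assumption 6.1.** The function $\psi$ is continuous. The function $f$ is measurable in $t$ and continuous in $(x,u)$. For $x$ in any compact set and $u\in U$, both $|f|$ and its Lipschitz constant in $x$ are bounded by an integrable function of $t$.

**Assumption 6.2.** The function $\psi$ is real analytic. Every compact subset of $\mathbb R^n$ has a complex neighborhood to which all the functions $f(t,\cdot,u)$, $u\in U$, extend holomorphically, with a common bound which is an integrable function of $t$.

**Theorem 6.1.** If Assumption 6.1 holds and $k=1$, then all but countably many levels are exact.

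**Theorem 6.2.** If Assumptions 6.1 and 6.2 hold, then, for any $k$, the levels which are not exact form a meager subset of $\mathbb R^k$.

Thus, the requirement $k\ge2$ in Theorem 3.2 is sharp. Also, the systems in Theorems 3.1 and 3.2 cannot in general satisfy Assumption 6.2, even when OCP has polynomial data.

We use the standard chattering lemma in the following form (Ref. 3, Chapters IV and VI; see also Ref. 16).

**Lemma 6.1.** Suppose that Assumption 6.1 holds. Fix finitely many pairs consisting of a point of $S_1$ and a relaxed control. Let $x_\mu$ be the trajectory generated by their convex combination with weights $\mu$. Let $\Lambda$ be a compact set of weights for which $x_\mu$ exists on $T$. Then, $\mu\mapsto x_\mu$ is a uniform limit of continuous maps from $\Lambda$ into $\mathcal T$.

**Proof of Theorem 6.1.** The space $\mathcal T^R$ has a countable base. Every local extreme value of $\Psi$ is its supremum or infimum on a member of this base, so there are only countably many such values. Let $c$ be any other level, and suppose that $\Psi(\bar x)=c$.

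For each $\delta>0$, there are $x^-,x^+\in\mathcal T^R$ within $\delta$ of $\bar x$ such that $\Psi(x^-)<c<\Psi(x^+)$. Let $x_\mu$, $0\le\mu\le1$, be generated by convex combinations of their initial points and relaxed controls. The error
$$e=x_\mu-(1-\mu)x^--\mu x^+$$
satisfies $e(t_1)=0$ and $|\dot e|\le\ell(t)(|e|+2\delta)$, where $\ell$ is an integrable Lipschitz bound near $\bar x$. For small $\delta$, Gronwall's inequality shows that $x_\mu$ exists on $T$ and lies within $O(\delta)$ of $\bar x$. Lemma 6.1 and the intermediate value theorem give an ordinary trajectory within $O(\delta)$ of $\bar x$ on which $\Psi=c$. $\square$

For Theorem 6.2, we must exclude holomorphic analogues of the maps of Refs. 12 and 13. The argument uses the classical theory of finite holomorphic maps (Ref. 17), in the spirit of the theory of analytic sets of finite codimension (Ref. 18).

**Lemma 6.2.** Let $O$ be open in a separable complex Banach space. Let $H:O\to\mathbb C^k$ be holomorphic, with $\operatorname{rank}H'<k$ throughout $O$. Then, $H(O)\cap\mathbb R^k$ is meager and has measure zero in $\mathbb R^k$.

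**Proof.** For $a\in O$, consider the finite-dimensional subspaces $E$ such that $a$ is isolated in $H^{-1}(H(a))\cap(a+E)$. For such a subspace, the restriction of $H$ to a small neighborhood of $a$ in $a+E$ has finite fibers. The rank theorem then gives $\dim E<k$. Let $r(a)$ be the largest possible dimension.

We claim that there are a neighborhood of $a$ and a holomorphic function $q\not\equiv0$, defined on a ball about $H(a)$, such that
$$q(H(b))=0\quad\text{for all }b\text{ in the neighborhood with }r(b)\le r(a).\tag{18}$$

Translate so that $a=0$ and $H(a)=0$, and choose $E$ of dimension $r=r(a)$. For a generic linear map $\Pi:\mathbb C^k\to\mathbb C^r$, the origin is an isolated zero of $\Pi H|_E$. Since $r<k$, there is a linear form $\omega$ on $\mathbb C^k$ which does not vanish identically on $\ker\Pi$.

Choose a ball $V\subset E$ about $0$, with $\overline V\subset O$, such that $\Pi H\ne0$ on $\overline V\setminus\{0\}$. By compactness, there are small balls about the origin, $W$ in a closed complement of $E$ and $D$ in $\mathbb C^k$, such that $\overline V+W\subset O$ and the equation
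$$\Pi H(e+m)=\Pi c\tag{19}$$
has no solution $e\in\partial V$ for $m\in W$, $c\in D$. It therefore has a constant finite number of solutions $e_1,\dots,e_\nu$ in $V$, counted with multiplicity. The product
$$Q(m,c)=\prod_{i=1}^{\nu}\omega\big(H(e_i+m)-c\big)$$
is holomorphic on every finite-dimensional slice of $W\times D$. If $r=0$, it is simply $\omega(H(m)-c)$.

Put $q=Q(0,\cdot)$. On $D\cap\ker\Pi$, we have $q(c)=(-\omega(c))^\nu$, so $q\not\equiv0$.

Let $b=e+m\in V+W$ and $c=H(b)\in D$, and suppose that $q(c)\ne0$. Since $e$ solves (19), we have $Q(m,c)=0$. Hence, $m\ne0$, and $s=1$ is an isolated zero of $s\mapsto Q(sm,c)$. A point $e'+sm$ near $b$, with $e'\in E$ and $H(e'+sm)=c$, must therefore have $s=1$. Then, $e'$ is one of the finitely many solutions of (19). Thus, $b$ is isolated in its fiber within $E\oplus\mathbb Cm$, and $r(b)>r$. This proves (18).

By separability, each level set of $r(\cdot)$ is covered by countably many of the neighborhoods in (18), centered in that level set. Hence, $H(O)$ is covered by countably many zero sets of functions $q$. Each meets $\mathbb R^k$ in a nowhere dense set of measure zero. $\square$

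**Proof of Theorem 6.2.** Let $\mathcal N$ range over a countable base of $C(T,\mathbb R^n)$, and define
$$Y_{\mathcal N}=\operatorname{int}\Psi(\mathcal N\cap\mathcal T).$$
The union $Z$ of the boundaries of these open sets is meager.

It suffices to treat trajectories lying in a fixed closed ball, since countably many balls exhaust $\mathbb R^n$. Choose a compact convex complex neighborhood $K$ of this ball within the domain given by Assumption 6.2. Let $\mathcal A$ be the separable Banach space of continuous maps $K\to\mathbb C^n$ which are holomorphic in the interior.

By Vitali's theorem, $f(t,\cdot,u)\in\mathcal A$ is continuous in $u$. It is measurable in $t$, because countably many evaluations at real points separate $\mathcal A$ and hence generate its Borel sets. Each relaxed control therefore defines an element of $L_1(T,\mathcal A)$, affinely in the control. Pairs consisting of an initial point and such a vector field form a convex subset $\mathcal C$ of the separable space $\mathbb C^n\times L_1(T,\mathcal A)$.

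Let $a\in\mathcal C$ generate a trajectory $\bar x$ in the given ball. Apply the implicit function theorem to the integral form of (1). It shows that the constraint value extends to a holomorphic function $H$ on a ball $O_a$ about $a$ in the closed complex affine hull of $\mathcal C$.

Call $a$ *deficient* if $\operatorname{rank}H'<k$ throughout $O_a$. The deficient points are covered by countably many of their balls. By Lemma 6.2, their constraint values form a meager set $Z'$.

Suppose that $a$ is not deficient. The complex span of $\mathcal C-a$ is dense in the direction space of the hull. Hence, there are $a_1,\dots,a_d\in\mathcal C$ such that
$$\Gamma(\mu)=H\Big(a+\sum_{i=1}^d\mu_i(a_i-a)\Big)$$
has rank $k$ somewhere in its domain. This domain is a convex neighborhood of $0$ in $\mathbb C^d$. A $k\times k$ minor of $\Gamma'$ which is not identically zero cannot vanish on a real open set. Thus, $\Gamma$ has rank $k$ at real points $\mu^*$ arbitrarily close to $0$, with $\mu_i^*>0$ and $\sum\mu_i^*<1$.

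Let $\mathcal N$ contain $\bar x$. Choose such a point $\mu^*$ whose trajectory lies in $\mathcal N$. Choose a small real $k$-dimensional disk about $\mu^*$, consisting of admissible weights with trajectories in $\mathcal N$, on which $\Gamma$ is a diffeomorphism. Lemma 6.1 approximates these trajectories by a continuous family in $\mathcal N\cap\mathcal T$. By Brouwer's theorem, the constraint values of a sufficiently close family cover a neighborhood of $\Gamma(\mu^*)$. Therefore, $\Gamma(\mu^*)\in Y_{\mathcal N}$. Letting $\mu^*\to0$ gives
$$\Psi(\bar x)\in\overline{Y_{\mathcal N}}.$$

If $c=\Psi(\bar x)\notin Z\cup Z'$, it follows that $c\in Y_{\mathcal N}$ for every $\mathcal N$ containing $\bar x$. Each neighborhood of $\bar x$ thus contains an ordinary trajectory with constraint value $c$. $\square$

Theorem 6.2 concerns category only. We do not know whether the exceptional levels must also have measure zero under Assumptions 6.1 and 6.2. For $C^\infty$ problems, Corollary 3.1 shows that both conclusions fail.
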